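# The Price of Adversarial Robustness in Two-Stage Learning-to-Defer: Algorithms and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage Learning-to-Defer (L2D), a rejector sends each query to a fixed model or to one of $J$ experts, and an attacker may perturb the query to change this choice. For binary classification, robustness to perturbations was recently shown to need no additional data. We show that this fails for deferral, and we determine the minimax rates up to universal constants. For rejectors with $d$ parameters that decide through $s\ge(J+1)^2$ affine tests, the optimal excess cost under attack from $n$ examples has order $\sqrt{Jd\log s/n}$, and order $Jd\log s/n$ in the realizable case. Without an attacker, the first rate is $\sqrt{d\log s/n}$. Robustness therefore multiplies the sample complexity by $\Theta(J)$. The lower bounds hold for $\ell_\infty$ attacks and for every learner, proper or improper. We also identify the source of this factor: for every family of 0–1 costs, the realizable rate is proportional to the Helly number of the family.

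## 1. Introduction

Learning-to-Defer allocates queries among a model and several experts (Madras et al., 2018). In the *two-stage* setting the agents are fixed and only the rejector is learned (Mao et al., 2023). Montreuil et al. (2025a) showed that small perturbations can send a query to a poor agent. They proposed a defense and analyzed its surrogate losses at the population level.

This leaves a basic question open: how much data does it take to learn a rejector whose cost under attack is nearly optimal? For binary classification, it takes no more than clean learning does, whatever the perturbation sets (Montasser, 2026; Hanneke & Shaeiri, 2026). Clean deferral with a fixed number of linear parameters depends only logarithmically on the number of experts. One might therefore expect large pools of experts to be cheap to defend.

We prove that they are not. Several agents can be acceptable for one query, so it may take many examples with a common perturbation to rule out all of the agents. The size of these conflicts determines the sample complexity.

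The paper makes three contributions:

1. We determine the minimax rates of robust deferral up to constants, in both the realizable and agnostic settings (Theorem 5.4). The price of robustness is $\Theta(J)$.
2. For every family of 0–1 costs, we show that the realizable rate is proportional to its Helly number (Theorem 5.5). This number is $2$ for classification and $J+1$ for unrestricted deferral.
3. We obtain an exponential separation for linear rejectors with four parameters. Robust learning needs $\Omega(J)$ examples where clean learning needs $O(\log J)$ (Corollary 5.6). Randomness hidden from the attacker restores the clean rate (Proposition 5.7).

The main new tool is a sharp extremal inequality for set families that block the cuts of a tree (Lemma 4.1).

## 2. Related Works

**Learning-to-Defer.** Mozannar & Sontag (2020) gave consistent surrogates for one-stage deferral, and Mao et al. (2023) treated the two-stage problem. Montreuil et al. (2025a,b) introduced attacks and robust surrogates for both settings. Their guarantees compare a surrogate risk with a target risk. We study what any algorithm can achieve from a finite sample.

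**Adversarial Robustness.** Schmidt et al. (2018) separated robust from clean sample complexity in specific data models. In the distribution-free setting, Montasser et al. (2019) showed that VC classes are robustly learnable, although proper learners can fail. Attias & Hanneke (2023) treated real-valued prediction. The closest works are Montasser (2026), who obtained the optimal realizable rate for binary classification, and Hanneke & Shaeiri (2026), who also obtained the optimal agnostic rate. Our realizable upper bound uses the bagging rule and counting argument of the latter paper. We know of no earlier lower bound for robust deferral that grows linearly with the number of experts.

**Related techniques.** Dai et al. (2023) described robust multiclass classification through conflict hypergraphs. Bousquet et al. (2020) related proper learning to a dual Helly number of the *hypothesis class*. Our parameter belongs to the *costs*, and it constrains improper learners too. Hiding a target among hypotheses with different robust errors goes back to Montasser et al. (2019). Our second-moment calculation resembles those used to detect a path in a tree (Arias-Castro et al., 2008).

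## 3. Preliminaries

**Two-stage deferral under attack.** The agents are $\mathcal A=\{0\}\cup[J]$, with $J\ge1$. An example is a pair $z=(x,c)$, where $x\in\mathcal X$ and $c\in\mathcal C\subseteq[0,1]^{\mathcal A}$ lists the agents' costs. We identify a rejector with its decision rule $r:\mathcal X\to\mathcal A$. The attacker knows $r$ and may replace $x$ by any point of a set $B(x)\ni x$. As in Montreuil et al. (2025a), the attack changes the allocation and leaves the costs unchanged.

**Definition 3.1 (Worst-Case Deferral Loss).** The loss and risk of a rejector are
$$\ell(r,z)=\max_{x'\in B(x)}c_{r(x')},\qquad \mathcal E_{\mathcal D}(r)=\mathbb E_{z\sim\mathcal D}\,\ell(r,z).$$

This is the single-perturbation loss in Appendix D.1 of Montreuil et al. (2025a). They go on to optimize a per-agent upper bound, which charges $\sum_jc_j$ whenever $r$ is not constant on $B(x)$. We keep the cost that an attack can actually cause.

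**Rejector classes.** We measure complexity by the number of parameters and the number of tests made on them.

**Definition 3.2 ($(d,s)$-Class).** A family $\mathcal R=\{r_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$ is a $(d,s)$-class if, for each $x$, the decision $r_\theta(x)$ is a function of the outcomes of at most $s$ tests $\langle a,\theta\rangle\ge b$. The tests and the function may depend on $x$.

*Linear rejectors* $r_\theta(x)=\arg\max_j\{a_j(x)+\langle\theta,b_j(x)\rangle\}$, with ties broken by index, form a $(d,(J+1)^2)$-class.

Counting sign patterns of affine tests shows that, for any $k\ge d$ triples $(x_i,c^i,u_i)$,
$$\Big|\big\{\big(\mathbf 1[c^i_{r(x_i)}>u_i]\big)_{i\le k}:r\in\mathcal R\big\}\Big|\le(eks/d)^d.\tag{1}$$
By Sauer's lemma, (1) also holds with $s=1$ whenever the clean losses $(x,c)\mapsto c_{r(x)}$ have pseudo-dimension $d$.

Conversely, for $s\ge2$, (1) bounds this pseudo-dimension by $O(d\log s)$. A $[0,1]$-valued class of pseudo-dimension $\nu$ has Rademacher complexity $O(\sqrt{\nu/n})$ (van der Vaart & Wellner, 1996). Clean empirical risk minimization thus has excess risk $O(\sqrt{d\log s/n})$.

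**Cost structure.** A *bad set* is a proper subset of $\mathcal A$ of the form $\{j:c_j>u\}$, with $c\in\mathcal C$ and $u\in[0,1)$. We assume that the bad sets cover $\mathcal A$, since otherwise one agent is always optimal.

**Definition 3.3 (Helly Number).** The number $h=h(\mathcal C)$ is the largest size of an inclusion-minimal cover of $\mathcal A$ by bad sets.

Each member of a minimal cover contains a *private* agent that lies in no other member. Hence $2\le h\le J+1$. Multiclass classification has $h=2$, and unrestricted costs have $h=J+1$. The family of 0–1 costs with at most $a\le J$ correct agents has $h=a+1$.

**Minimax risks.** A learner knows $\mathcal X,B,\mathcal R,\mathcal C$ and receives $n$ independent examples. It may be randomized and may return any rejector $\hat r$. Define
$$\mathcal M^{\rm ag}_n(\mathcal C,d,s)=\sup_{\mathcal X,B,\mathcal R}\ \inf_{\hat r}\ \sup_{\mathcal D}\Big\{\mathbb E\,\mathcal E_{\mathcal D}(\hat r)-\inf_{r\in\mathcal R}\mathcal E_{\mathcal D}(r)\Big\},$$
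where $\mathcal R$ ranges over $(d,s)$-classes. The quantity $\mathcal M_n^{\rm re}$ restricts $\mathcal D$ to be *realizable*, meaning that some $r\in\mathcal R$ has zero risk.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. We make the usual measurability assumptions of VC theory.

## 4. A Hard Attack Model for L2D

**Motivation.** Up to $h$ examples can jointly rule out every agent at a shared perturbation. We use such conflicts to cut a tree of depth proportional to $h$. The cheapest way to escape all of them is to commit to a whole path, and the data reveal the correct path slowly.

**Pools and guards.** The construction uses a random *pool* $M\subseteq\mathcal A$ of size $m$, bad sets $F_j$ with $F_j\cap M=\{j\}$ for $j\in M$, a random bad set $G$, and a constant $\kappa$. There are two cases.

- **(U) Unrestricted costs.** Let $m=\lfloor(J+1)/4\rfloor$, let $M$ be uniform, and let $F_j=\{j\}$. Draw $G$ uniformly among the subsets of $\mathcal A$, replacing the outcome $\mathcal A$ by $\varnothing$. Set $\kappa=1/6$.
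- **(H) A given family of 0–1 costs.** Fix a minimal cover of size $m=h$. Let $M$ consist of one private agent from each member, and let $F_j$ be the member containing $j$. Draw $G$ uniformly from the cover. Set $\kappa=1/h$.

In this section $m\ge2^{14}$. Smaller values are handled in Appendix B.7. Put
$$L=\lfloor m/16\rfloor,\qquad p=\frac1{2L}.$$

**Trees.** Fix $q\ge2$. The *nodes* are the nonempty words over $[q]$ of length at most $L$. The *path* of a leaf consists of its $L$ nonempty prefixes. A *cut* is a set $Q$ of nodes containing exactly one node of every path. A *labelled cut* is a map $\chi:Q\to M$ that uses each label at most $q$ times.

Let $P_0$ be the law of a random set $W$ containing each node independently with probability $p$.

**Lemma 4.1 (Blocking Families).** *For $j\in M$, let $\mathcal K_j$ be a family of node sets that is closed under taking subsets. Suppose that every labelled cut uses some label $j$ with $\chi^{-1}(j)\notin\mathcal K_j$. Then*
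$$\frac1m\sum_{j\in M}P_0(\mathcal K_j)\le(1-p)^L.$$

Appendix B.1 gives the proof. Equality holds when each $\mathcal K_j$ consists of the sets avoiding one fixed path. The agnostic lower bound needs this exact value.

**Inputs and rejectors.** A parameter $\theta=(\theta_1,\dots,\theta_d)$ is a tuple of leaves. There are three kinds of inputs, and each belongs to its own perturbation set.

- An *attack point* is a triple $(t,M,\chi)$, with $t\in[d]$ and $\chi$ a labelled cut. Here $r_\theta$ returns the label of the cut node on the path of $\theta_t$.
- A *probe* is a tuple $(t,M,j,W)$, with $j\in M$ and $W$ a node set. Its cost vector is $\mathbf 1_{F_j}$. It can be perturbed to every $(t,M,\chi)$ with $\varnothing\ne\chi^{-1}(j)\subseteq W$.
- A *guard* is a possible value of $G$. Its cost vector is $\mathbf 1_G$. It can be perturbed to every attack point that uses no label in $G$.

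At a probe or a guard, all $r_\theta$ return a fixed agent of zero cost. Thus $r_\theta$ has zero loss on every guard. It also has zero loss on a probe whenever $W$ avoids the path of $\theta_t$.

Number the leaves in lexicographic order. A labelled cut divides them into at most $mq$ intervals, so these rejectors form a $(d,mq)$-class.

**Distributions.** Fix $0<w\le\kappa/2$ and $0<\beta\le1$. Let $P_{\theta_t}$ be $P_0$ with the inclusion probability lowered to $(1-\beta)p$ on the path of $\theta_t$.

With probability $1-w$, the distribution $\mathcal D_\theta$ draws a guard. Otherwise it draws a probe, with $t$ uniform, $M$ as above, $j$ uniform in $M$, and $W\sim P_{\theta_t}$. It is realizable when $\beta=1$. The null distribution $\mathcal D_0$ uses $P_0$ for every $t$.

**Lemma 4.2 (Null Risk).** *Every rejector, inside or outside the class, satisfies*
$$\mathcal E_{\mathcal D_0}(r)\ge w\big(1-(1-p)^L\big).$$

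**Proposition 4.3 (Hidden Paths).** *Let $\theta$ be uniform and suppose that $nw\beta^2\le dL\ln q/64$. Every learner trained on $n$ examples from $\mathcal D_\theta$ satisfies*
$$\mathbb E\big[\mathcal E_{\mathcal D_\theta}(\hat r)-\mathcal E_{\mathcal D_\theta}(r_\theta)\big]\ge w\beta/8.$$

These statements are proved in Appendices B.2 and B.3. The next lemma, proved in Appendix B.4, moves the construction to ordinary norm balls.

**Lemma 4.4 (Transfer to $\ell_\infty$ Attacks).** *Let $E$ be a finite set of examples with 0–1 costs on a finite space $\mathcal X$ with arbitrary perturbation sets. Let $\gamma>0$ and $\delta\in(0,1)$. There are integers $N,K$, a map $\pi:\mathbb R^N\to\mathcal X$, and copies $z^1,\dots,z^K$ of each $z\in E$, with the cost vector of $z$ and inputs in $\mathbb R^N$. Under $\ell_\infty$ attacks of radius $\gamma$, they satisfy:*

1. *$\ell(r\circ\pi,z^i)\le\ell(r,z)$ for every rejector $r$ on $\mathcal X$.*
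2. *For every rejector $r'$ on $\mathbb R^N$, some rejector $r$ on $\mathcal X$ has $\ell(r,z)\le\delta+\frac1K\sum_i\ell(r',z^i)$ for all $z\in E$.*

## 5. Minimax-Optimal Robust Learning-to-Defer

### 5.1. Helly-Rounded Deferral

**Reduction to 0–1 costs.** For each example, draw an independent uniform $u\in[0,1)$ and replace $c_j$ by $\mathbf 1[c_j>u]$. Since
$$\int_0^1\max_{x'\in B(x)}\mathbf 1[c_{r(x')}>u]\,du=\ell(r,z),$$
this preserves the risk of every rejector. It also preserves the bad sets and (1). We may therefore assume 0–1 costs in the upper bounds.

**Aggregation.** A sample $T$ is *consistent* if some member of $\mathcal R$ has zero loss on all its examples. Fix one such member $r_T$ for each consistent $T$.

**Definition 5.1 (HeRD: Helly-Rounded Deferral).** Let $S$ be consistent, and let $T$ retain each example of $S$ independently with probability $1/2$. At $x'$, the rejector $\hat r_S$ returns the first agent lying in no bad set $F$ with
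$$\mathbb P_T\big(r_T(x')\in F\big)<1/h.$$

Such an agent exists. Otherwise at most $h$ of these sets would cover $\mathcal A$, although their probabilities sum to less than one.

**Lemma 5.2 (One-Sided Error).** *Assume (1), and let $D=\lceil4hd\log_2(11hs)\rceil$. Fix $r^*\in\mathcal R$. Let $S^*$ be the subsequence of $S\sim\mathcal D^n$ on which $r^*$ has zero loss. For an independent example $z$,*
$$\mathbb P\big(\ell(\hat r_{S^*},z)=1,\ \ell(r^*,z)=0\big)\le\frac D{n+1}.$$

See Appendix B.5. In the agnostic setting $S^*$ is unknown. Following Hopkins et al. (2022), we enumerate subsamples and validate the resulting rejectors. We do this on blocks of doubling size, with a chained penalty in the spirit of Audibert & Bousquet (2007). Appendix A specifies the algorithm, and Appendix B.6 proves its guarantee.

**Theorem 5.3 (Upper Bounds).** *For any costs, any perturbation sets, and any class satisfying (1), there are learners with expected excess risk*
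$$O\!\left(\frac{hd\log(hs)}n\right)\ \text{ in the realizable case},\qquad O\!\left(\sqrt{\frac{hd\log(hs)}n}\right)\ \text{ in general}.$$

### 5.2. Theoretical Guarantees

Combining Theorem 5.3 with Section 4 gives the main results. Their proofs are in Appendix B.7. Every lower bound holds with 0–1 costs and $\ell_\infty$ attacks on some $\mathbb R^N$.

**Theorem 5.4 (Minimax Rates of Robust Deferral).** *Let $\mathcal C=[0,1]^{\mathcal A}$. For all $J,d,n\ge1$ and $s\ge(J+1)^2$,*
$$\mathcal M_n^{\rm re}\asymp\min\Big\{1,\frac{Jd\log s}n\Big\},\qquad \mathcal M_n^{\rm ag}\asymp\min\Big\{1,\sqrt{\frac{Jd\log s}n}\Big\}.$$
*Without an attacker, the agnostic minimax risk has order $\min\{1,\sqrt{d\log s/n}\}$.*

For every $\varepsilon$ below a universal constant, excess risk $\varepsilon$ therefore takes $\Theta(Jd\log s/\varepsilon^2)$ examples under attack, and $\Theta(d\log s/\varepsilon^2)$ without it.

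**Theorem 5.5 (The Helly Number Determines the Rate).** *Let $\mathcal C\subseteq\{0,1\}^{\mathcal A}$ have Helly number $h$. For all $d\ge1$, $s\ge h^2$ and $n\ge h^2d\log s$,*
$$\mathcal M_n^{\rm re}(\mathcal C,d,s)\asymp\frac{hd\log s}n.$$

This holds for each cost family separately. It explains the absence of a robustness penalty in realizable classification, where $h=2$. If at most $a\le J$ agents can be correct on a query, the factor is $\Theta(a)$, however large the pool.

**Corollary 5.6 (Linear Rejectors).** *For linear rejectors with $d\ge4$ parameters and unrestricted costs, the robust minimax risks are $\gtrsim\min\{1,Jd/n\}$ in the realizable case and $\gtrsim\min\{1,\sqrt{Jd/n}\}$ in general. The clean risk is $\lesssim\sqrt{d\log(J+1)/n}$.*

These lower bounds concern an attacker who can evaluate the deployed rejector. Suppose instead that the system draws an agent from a distribution $\rho(x')$ after the attack, and pays $\sup_{x'\in B(x)}\langle\rho(x'),c\rangle$.

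**Proposition 5.7 (Hidden Randomization).** *For every $(d,s)$-class with $s\ge2$, some learner returns a randomized rejector whose expected risk is at most $\inf_{r\in\mathcal R}\mathcal E_{\mathcal D}(r)+O(\sqrt{d\log s/n})$.*

The proof in Appendix B.8 adapts an argument of Hanneke & Shaeiri (2026). With Theorem 5.4, it shows that hidden randomness saves a factor of order $J$ in sample size.

### 5.3. Computational complexity of HeRD

Exact aggregation uses $2^n$ calls to a robust empirical risk minimizer, and the agnostic learner is also exponential. These algorithms establish what is statistically achievable. We make no claim of efficiency.

## 6. Conclusion

Adversarial robustness multiplies the sample complexity of deferral by the number of experts. For general 0–1 costs, the Helly number plays this role in the realizable setting.

Two limitations remain. The hard instances have high input dimension and specially constructed features, so regular low-dimensional problems may be easier. Also, while our rates are tight for $(d,s)$-classes, the sample complexity bounds for the subclass of linear rejectors differ by a factor $\log(J+1)$.

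## Appendix A. Algorithm

If $n<4D$, return any rejector. Otherwise proceed as follows.

1. Let $\tau$ be the largest integer with $\sum_{t=1}^\tau2^tD\le n/2$. Form disjoint blocks $S_t$ of size $2^tD$ and a separate validation sample of size $n'=\lceil n/2\rceil$. Write $\widehat{\mathbb E}$ for the validation average.
2. A *chain* is a sequence $\sigma=(T_1,\dots,T_a)$ of index subsets $T_t\subseteq S_t$, with $1\le a\le\tau$. Let $r_t=\hat r_{T_t}$ if $T_t$ is consistent, and let $r_t$ be a fixed rejector otherwise. Put $f_0=0$, $f_t=\ell(r_t,\cdot)$ and $g_t=f_t-f_{t-1}$.
3. Let $\Delta_t$ count the examples $z\in S_t$ with $\mathbf 1[z\notin T_t]\ne f_{t-1}(z)$. Set
$$K_t=\sum_{i\le t}(D+i\Delta_i),\qquad \eta_t=\tfrac12\sqrt{2^tD/n'}\le\tfrac12.$$
4. Return the last rejector of a chain minimizing
$$U(\sigma)=\widehat{\mathbb E}f_a+\sum_{t\le a}\Big(\eta_t\widehat{\mathbb E}g_t^2+\frac{K_t}{\eta_tn'}\Big).$$

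## Appendix B. Proofs

### B.1. Proof of Lemma 4.1

Suppose the inequality fails. We maintain a set $V$ of processed nodes and disjoint subsets $C_j\subseteq V$, all initially empty. Each nonempty $C_j$ will belong to $\mathcal K_j$ and have at most $q-1$ elements. Define
$$\mu_j=P_0(W\in\mathcal K_j\mid W\cap V=C_j),\qquad \Phi=\sum_j\mu_j\le m.$$
Initially $\Phi>m(1-p)^L\ge m/2$.

For an unprocessed node $v$, let $\mu_j^1$ and $\mu_j^0$ be the values obtained by further conditioning on $v\in W$ and on $v\notin W$. Then $\mu_j=p\mu_j^1+(1-p)\mu_j^0$. Closure under subsets gives $\delta_j:=\mu_j^0-\mu_j^1\ge0$.

Say that $j$ *accepts* $v$ if $C_j\cup\{v\}\in\mathcal K_j$. If it does not, then $\mu_j^1=0$. Call $j$ *full* if $|C_j|=q-1$. There are two ways to process $v$.

*Assigning $v$.* This is allowed when at least $2L=1/p$ non-full labels accept $v$. Among them choose $j$ with the least $\delta_j$, and add $v$ to $C_j$. The potential changes by $p\sum_i\delta_i-\delta_j\ge0$.

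*Opening $v$.* Add $v$ to $V$ and to no $C_j$. The potential becomes
$$\sum_j\mu_j^0=\frac{\Phi-p\sum_j\mu_j^1}{1-p}\ge\Phi.\tag{2}$$
Opening a node does not change which labels accept other nodes.

Process the tree level by level. All nodes are pending at level one. At later levels, the pending nodes are the children of the nodes opened at the preceding level. Assign pending nodes for as long as an assignment is allowed. Call the remaining pending nodes *leftovers*, and open all of them.

Just before these openings, the nodes assigned so far and the leftovers form a cut. There must be a leftover, since otherwise the sets $C_j$ would define a labelled cut contradicting the hypothesis. If there is exactly one leftover, no label accepts it. Otherwise, giving it to an accepting label would yield the same contradiction, with each label used at most $q$ times.

We claim that every opening multiplies $\Phi$ by at least $(1-p)^{-1/2}$. Assume this for the $o$ openings at earlier levels. Since $\Phi\le m$, the initial bound forces $o<2L$. The current cut has $q+o(q-1)$ nodes, including a leftover. So at most $(o+1)(q-1)$ nodes are assigned, and at most $o+1\le2L$ labels are full. Each leftover is therefore accepted by fewer than $4L$ labels. Using (2), $\Phi\ge m/2$ and $m\ge16L$, its opening gives a potential of at least
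$$\frac{\Phi-2}{1-p}\ge\Phi\,\frac{1-p/2}{1-p}\ge\Phi\,(1-p)^{-1/2}.$$
This proves the claim.

A level with two or more leftovers thus multiplies $\Phi$ by at least $(1-p)^{-1}$. By (2), so does a level with one leftover, because then every $\mu_j^1$ is zero. After $L$ levels we have $\Phi>m$, a contradiction. ∎

### B.2. Proof of Lemma 4.2

Fix $r$. Call $(t,M)$ *evaded* if, at some attack point $(t,M,\chi)$ with set of used labels $M'$, the rejector returns an agent $i\notin\bigcup_{j\in M'}F_j$. We first show that, for every $t$,
$$\mathbb P(r\text{ has loss }1\text{ on }G)\ge\kappa\,\mathbb P_M\big((t,M)\text{ is evaded}\big).\tag{3}$$

In case (H), the agent $i$ belongs to some $F_j$ with $j\in M\setminus M'$. The guard $F_j$ is disjoint from $M'$, so it has loss one. Its probability is $1/h$.

In case (U), let $\mathcal F$ be the family of outcomes of the uniform draw whose guard has zero loss. Suppose that $(t,M)$ is evaded. A set containing $i$ and disjoint from $M'$ differs from $\mathcal A$ and has loss one as a guard. Hence $\mathcal F$ shatters no superset of $M\cup\{i\}$.

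Pajor's lemma (1985) states that a finite set family $\mathcal F$ shatters at least $|\mathcal F|$ sets. The left side of (3) is therefore at least the probability that a uniform $Y\subseteq\mathcal A$ is not shattered.

With probability at least $1/2$, we have $|Y|\ge(J+1)/2$. Condition on this event and draw $M$ uniformly among the $m$-subsets of $Y$. Then $M$ is uniform in $\mathcal A$. Given $M$, each agent outside $M$ lies in $Y$ with probability at least
$$\frac{(J+1)/2-m}{J+1-m}\ge\frac13.$$
Fixing one witness $i$ for each evaded $M$ proves (3) with $\kappa=1/6$.

Now suppose that $(t,M)$ is not evaded. Let $\mathcal K_j$ consist of the sets $W$ for which $r$ avoids $F_j$ at all attack points reachable from the probe $(t,M,j,W)$. This family is closed under subsets. For every labelled cut, $r(t,M,\chi)\in F_j$ for some used label $j$, and so $\chi^{-1}(j)\notin\mathcal K_j$. By Lemma 4.1, the null risk of probes with this $(t,M)$ is at least $\phi:=1-(1-p)^L$.

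Let $\xi$ be the probability that $(t,M)$ is evaded. Since $(1-w)\kappa\ge w$,
$$\mathcal E_{\mathcal D_0}(r)\ge(1-w)\kappa\xi+w(1-\xi)\phi\ge w\phi.\qquad∎$$

### B.3. Proof of Proposition 4.3

Keep $\phi=1-(1-p)^L$. By convexity and $(1-p)^{L-1}\ge1/2$,
$$\mathcal E_{\mathcal D_\theta}(r_\theta)\le w\big(1-(1-p+\beta p)^L\big)\le w\phi-w\beta/4.\tag{4}$$
Let $\bar P_t=\mathbb E[P_{\theta_t}\mid S]$. Conditioning on the sample and the learner's randomness, and applying Lemma 4.2, gives
$$\mathbb E\,\mathcal E_{\mathcal D_\theta}(\hat r)\ge w\phi-\frac wd\sum_t\mathbb E\,\mathrm{TV}(\bar P_t,P_0).\tag{5}$$

Fix $t$, and draw $\theta'$ independently from the posterior of $\theta_t$ given $S$. Let $H\le L$ be the number of nodes shared by their paths. At a path node, the likelihood ratio against $P_0$ has mean one and variance $\lambda=\beta^2p/(1-p)\le\beta^2/L$. Independence across nodes yields
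$$\chi^2(\bar P_t\|P_0)=\mathbb E[(1+\lambda)^H\mid S]-1\le\frac{2\beta^2}L\,\mathbb E[H\mid S].\tag{6}$$

Compare the law of $(\theta,S,\theta')$ with a reference law in which probes of index $t$ use $P_0$. Generate $\theta'$ from $S$ by the same kernel, extended arbitrarily to samples of original probability zero. The relative entropy from the original law to the reference law is at most $n(w/d)L\lambda\le nw\beta^2/d$.

Under the reference law, $\theta_t$ is uniform and independent of $\theta'$. Thus $\mathbb P_{\rm ref}(H\ge i)=q^{-i}$ for $0\le i\le L$, and $\mathbb E_{\rm ref}\,q^H\le L+1$. The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ gives
$$\mathbb EH\le\frac{nw\beta^2/d+\ln(L+1)}{\ln q}\le\frac L{64}+\log_2(L+1)\le\frac L{32},$$
where the last step uses $L\ge2^{10}$.

By (6), Jensen's inequality and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathbb E\,\mathrm{TV}(\bar P_t,P_0)\le\beta/8$. Subtracting (4) from (5) finishes the proof. ∎

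### B.4. Proof of Lemma 4.4

We use a random hypergraph without short cycles, following Erdős & Hajnal (1966). Its vertices are the copies $E\times[K]$.

Call $I\subseteq E$ *compatible* if $|I|\ge2$ and its perturbation sets share a point. For each compatible $I$, draw $\lceil16|E|\delta^{-|E|}\rceil K$ independent edges of *type* $I$. Each consists of one uniform copy of every member of $I$.

Fix $I$ and choose at least $\delta K$ copies of each of its members. The expected number of edges of type $I$ within these copies is at least $16|E|K$. By Chernoff's bound, there are fewer than $K$ with probability at most $e^{-2|E|K}$. There are at most $2^{|E|K}$ such choices. So, with probability tending to one as $K\to\infty$, each choice contains at least $K$ edges of its type.

A *short cycle* is a pair of edges sharing two vertices, or a triple of edges whose pairwise intersections contain three distinct vertices, one in each. There are $O(K)$ vertices and edges, with constants depending on $E$ and $\delta$. An edge contains two specified vertices with probability at most $K^{-2}$. The expected number of short cycles is therefore $O(K^4K^{-4}+K^6K^{-6})=O(1)$.

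For large $K$, we can thus fix an outcome in which every choice contains $K$ edges and fewer than $K$ edges lie in short cycles. Delete the latter edges. Every choice still contains an edge of its type.

Join two vertices if they share a remaining edge. Every clique with at least two vertices lies in one edge. Indeed, take an edge through two of its vertices. A clique vertex outside that edge would create a short cycle.

Use one coordinate of $\mathbb R^N$ for each vertex. The input of vertex $u$ has coordinate $v$ equal to $0$ if $u=v$, to $3\gamma/2$ if they are adjacent, and to $3\gamma$ otherwise. Two balls of radius $\gamma$ then meet exactly when their vertices are adjacent. Pairwise intersecting boxes have a common point, so the balls of each edge share a point.

The balls containing any $y\in\mathbb R^N$ form a clique. The original perturbation sets of that clique share a point. Let $\pi(y)$ be such a point, depending only on the clique and chosen arbitrarily if it is empty. This proves (1) of the lemma.

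For (2), call $z\in E$ *safe* if $r'$ has zero loss on at least $\delta K$ of its copies. Given $x'\in\mathcal X$, let $I$ consist of the safe examples that can be perturbed to $x'$. If $|I|\ge2$, some edge of type $I$ consists of zero-loss copies. Take a common point $y$ of their balls and set $r(x')=r'(y)$. If $|I|=1$, use the input of one zero-loss copy as $y$. If $I$ is empty, choose $r(x')$ arbitrarily.

Then $r$ has zero loss on all safe examples. For every other example, the average loss of $r'$ on its copies exceeds $1-\delta$. ∎

### B.5. Proof of Lemma 5.2

This is the counting argument of Hanneke & Shaeiri (2026), applied at threshold $1/h$.

Fix a consistent sample $S=(x_i,\mathbf 1_{F_i})_i$. Let $I$ be the set of indices with $\ell(\hat r_{S_{-i}},z_i)=1$, and let $k=|I|$. For $i\in I$, choose $x_i'\in B(x_i)$ with $\hat r_{S_{-i}}(x_i')\in F_i$. For a uniform index subset $T$, put
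$$X(T)=\{i\in I:r_T(x_i')\in F_i\}.$$
Consistency gives $X(T)\cap T=\varnothing$. Definition 5.1 gives $\mathbb P(i\in X(T)\mid i\notin T)\ge1/h$, so $\mathbb E|X(T)|\ge k/(2h)$.

Let $\mathcal V$ be the range of $X$. If $k\ge d$, Jensen's inequality and (1) give
$$2^{k/(2h)}\le\mathbb E\,2^{|X(T)|}\le\sum_{V\in\mathcal V}2^{|V|}\,\mathbb P(V\cap T=\varnothing)=|\mathcal V|\le(eks/d)^d.$$
With $y=k/d$, this reads $y\le2h\log_2(esy)$. Since $\log_2y\le y/(4h)+\log_2(4h)$, we obtain $y\le4h\log_2(4ehs)$. Hence $k\le D$, which also holds when $k<d$.

Apply this bound to the subsequence of $n+1$ independent examples on which $r^*$ has zero loss. Averaging over the omitted example proves the lemma. ∎

### B.6. Proof of Theorem 5.3

The realizable bound follows from Lemma 5.2. The agnostic bound is trivial if $n<4D$. Otherwise use Appendix A, and note that $2^{-\tau}\le8D/n$. We drop $\mathcal D$ from the notation for risks.

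**A bound for all chains.** Condition on the blocks. Given the earlier subsets,
$$\sum_{T_t\subseteq S_t}e^{-D-t\Delta_t}=e^{-D}(1+e^{-t})^{2^tD}\le1.$$
Thus $\sum e^{-K_t}\le1$ over chains of length $t$.

For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. Therefore $\mathbb E\exp(\eta_t\mathbb Eg_t-\eta_tg_t-\eta_t^2g_t^2)\le1$. It follows that
$$Y_t=\sum_{(T_1,\dots,T_t)}\exp\Big(\eta_tn'\big(\mathbb Eg_t-\widehat{\mathbb E}[g_t+\eta_tg_t^2]\big)-K_t\Big)$$
has mean at most one. Each exponent is at most $\ln Y_t\le Y_t$. Dividing by $\eta_tn'$ and summing over $t$ shows that every chain satisfies
$$\mathcal E(r_a)\le U(\sigma)+\sum_{t\le\tau}\frac{Y_t}{\eta_tn'}.\tag{7}$$

**A comparison chain.** Fix $r^*\in\mathcal R$ with loss $f^*$, and take $T_t=\{z\in S_t:f^*(z)=0\}$. Set
$$\alpha_t=\mathbb P_z(f_t=1,f^*=0),\qquad \Gamma_t=\mathcal E(r^*)-\mathcal E(r_t),\qquad\alpha_0=1.$$
Lemma 5.2 gives $\mathbb E\alpha_t\le2^{-t}$. Also $\mathbb P_z(f_t\ne f^*)=2\alpha_t+\Gamma_t$ for $t\ge1$.

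Stop the chain at the first $a\ge1$ with $\Gamma_a\ge0$, or at $a=\tau$ if there is none. This chain $\sigma^*$ is independent of the validation sample. For $0\le t<a$ we have $\mathbb P_z(f_t\ne f^*)\le2\alpha_t$. Hence, for $1\le t\le a$,
$$\mathbb E_zg_t^2\le2\alpha_{t-1}+2\alpha_t+\Gamma_a\mathbf 1[t=a].$$
Moreover,
$$\mathcal E(r_a)+\eta_a\Gamma_a=\mathcal E(r^*)-(1-\eta_a)\Gamma_a\le\mathcal E(r^*)+\alpha_\tau,$$
because either $\Gamma_a\ge0$, or $a=\tau$ and $-\Gamma_a\le\alpha_\tau$.

The event $\{t\le a\}$ depends only on the blocks before $S_t$. Therefore
$$\mathbb E\big[\Delta_t\mathbf 1[t\le a]\big]\le2^tD\cdot2\,\mathbb E\alpha_{t-1}\le4D,\qquad \mathbb E\big[K_t\mathbf 1[t\le a]\big]\le5t^2D.$$

The selected chain has $U\le U(\sigma^*)$. Taking expectations in (7),
$$\begin{aligned}\mathbb E\,\mathcal E(\hat r)-\mathcal E(r^*)&\le2^{-\tau}+\sum_{t\le\tau}\Big(6\cdot2^{-t}\eta_t+\frac{5t^2D+1}{\eta_tn'}\Big)\\&\le\frac{8D}n+15\sqrt{\frac D{n'}}\sum_{t\ge1}t^22^{-t/2}\lesssim\sqrt{\frac Dn}.\end{aligned}$$
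Take the infimum over $r^*$. ∎

### B.7. Proofs of Theorems 5.4 and 5.5 and Corollary 5.6

The robust upper bounds follow from Theorem 5.3, since $h\le J+1$ and $\log(hs)\lesssim\log s$. The clean upper bounds were given in Section 3.

**Large pools.** Use case (U) for Theorem 5.4 and case (H) for Theorem 5.5, and suppose $m\ge2^{14}$. Take $q=\lfloor s/m\rfloor$. The construction is then a $(d,s)$-class, and
$$\Lambda:=dL\ln q/64\asymp md\log s.$$

For the realizable bounds, set $\beta=1$ and $w=\min\{\kappa/2,\Lambda/n\}$. Proposition 4.3 gives risk at least $w/8$. This has the required order in case (U). It also does in case (H), where $n\ge h^2d\log s$.

For the agnostic bound in case (U), set $w=1/12$ and $\beta=\min\{1,\sqrt{\Lambda/n}\}$. The excess risk is at least $\beta/96$.

Apply Lemma 4.4 with $\delta=w\beta/16$. Replace each example by a uniform copy and each $r_\theta$ by $r_\theta\circ\pi$. This preserves the $(d,s)$ property. By part 1 of the lemma, it preserves realizability and does not increase the comparator's risk. A learner on $\mathbb R^N$ yields a learner on $\mathcal X$: attach random copy indices to the sample, run it, and apply part 2. Thus the excess risk under $\ell_\infty$ attacks is at least $w\beta/16$.

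**Linear rejectors.** Repeat the argument in case (U) with $q=2$, so that $\Lambda\asymp Jd$. The leaves below a node $v$ are the integers in an interval $(a_v,b_v)$ with half-integer endpoints. At $(t,M,\chi)$, give agent $j$ the score
$$-\prod_{v\in\chi^{-1}(j)}(\theta_t-a_v)(\theta_t-b_v),$$
where an empty product is one. This score is positive exactly for the agent chosen by $r_\theta$. It has degree at most four, so it is affine in the $4d$ parameters $(\theta_t,\theta_t^2,\theta_t^3,\theta_t^4)_{t\le d}$. At probes and guards use constant scores.

Composition with $\pi$ preserves linearity. Allowing all parameter vectors can only lower the comparator's risk. Using $\lfloor d/4\rfloor$ trees proves the corollary for large pools.

**Small pools.** If $m<2^{14}$, the factor $J$ or $h$ is bounded by a constant, and classical constructions suffice. Take a minimal cover $F^1,\dots,F^k$ with private agents $j_1,\dots,j_k$. For Theorem 5.5, use $k=h$. For unrestricted costs, use the two sets $\{0\}$ and $\mathcal A\setminus\{0\}$.

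Let $\nu=d\lfloor\log_2s\rfloor$, and let each of $d$ integer parameters encode $\lfloor\log_2s\rfloor$ bits. Take $\nu$ inputs with disjoint balls. Throughout the $i$-th ball, the rejector returns $j_b$, where $b\in\{1,2\}$ is given by the $i$-th bit. Elsewhere it returns $j_1$. This is a $(d,s)$-class. With $\nu=d$ and one sign per parameter, the same construction is linear.

For the realizable bound, draw the bits uniformly. Give each input mass $\min\{1/\nu,1/(2n)\}$ and a bad set uniform among the $F^l$ with $l\ne b$. Put the remaining mass on a distant input with bad set $F^2$. Each of the $\nu$ inputs is unseen with probability at least $1/2$. At an unseen input, every agent has conditional expected cost at least $1/(2k)$. The risk is therefore at least $\min\{1,\nu/(2n)\}/(4k)$, as required.

For the agnostic bound, the two-set cover gives binary classification on $\nu\ge2$ shattered points. Its minimax excess risk is $\gtrsim\min\{1,\sqrt{\nu/n}\}$ (Devroye & Lugosi, 1995). This argument needs no attacker and applies to every $J$, so it also proves the clean lower bound in Theorem 5.4. ∎

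### B.8. Proof of Proposition 5.7

Now let $r_T$ minimize the empirical worst-case loss on $T$. Let $\rho_S(x')$ be the law of $r_T(x')$ for a uniform index subset $T$ of $S$.

Fix $n+1$ examples $z_i=(x_i,c^i)$. Let $x_i'$ be a worst perturbation of $x_i$ for $\rho_{S_{-i}}$, and put $g_i(r)=c^i_{r(x_i')}$. Let $\epsilon_i=-1$ for $i\in T$ and $\epsilon_i=1$ otherwise. The total leave-one-out loss is
$$2\,\mathbb E_T\sum_{i\notin T}g_i(r_T)\le2\,\mathbb E_T\sum_{i\in T}\ell(r_T,z_i)+2\,\mathbb E_\epsilon\sup_{r\in\mathcal R}\sum_i\epsilon_ig_i(r).$$
For any $r^*\in\mathcal R$, empirical optimality bounds the first term by $\sum_i\ell(r^*,z_i)$. The functions $g_i$ are clean losses at fixed points. By the Rademacher bound in Section 3, the second term is $O(\sqrt{nd\log s})$. Divide by $n+1$ and take expectations over the examples. ∎
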